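# Approximability of the Net Profit in the $(r|X_p)$-Medianoid Problem with Variable Attractiveness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm entering a network market opens at most $r$ facilities, chooses their attractiveness and pays for it. Its profit may be an arbitrarily small part of its revenue, so guarantees on captured demand do not carry over to profit. Two main results are proved for proportional (Huff) preferences. First, let the distance functions be concave or grow at most like a fixed power. Then, on every network and for arbitrary costs, a fraction $1-\varepsilon$ of the optimal profit over a finite list of options can be obtained in time quasi-polynomial in the size of the instance and in the ratio of the extreme attractiveness levels. This extends to continuous levels with a piecewise linear cost. Second, consider arbitrary distance functions, finitely many sites, no minimum attractiveness, and a piecewise linear cost without fixed charges or economies of scale. Then half of the optimal profit can be obtained in polynomial time, and any larger constant fraction is NP-hard. Binary and partially binary preferences admit no such approximation scheme unless NP has quasi-polynomial algorithms.

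**Key Words:** Competitive location, medianoid, attractiveness, profit, approximation scheme.

**AMS subject classification:** 90B85, 68W25.

## 1 Introduction

Since Hotelling (1929), location theory has asked where a firm should open when customers can also buy from its rivals. Hakimi (1983) posed the question on networks as the $(r|X_p)$-medianoid problem. In the gravity model of Huff (1964), as generalized by Peeters and Plastria (1998), a facility of attractiveness $a$ at a point $y$ exerts on a node $v$ the attraction

$$\frac{a}{f_v(d(v,y))}. \tag{1.1}$$

Suárez-Vega, Santos-Peñate and Dorta-González (2004) let the entrant choose both $y$ and $a$ for each facility, with revenue minus the cost of attractiveness as the objective. For concave $f_v$ they obtained discretization results, and they combined branch and bound with greedy, interchange and tabu heuristics. These heuristics come with no worst-case bound. Further models and solution methods for location and design are given by Aboolian, Berman and Krass (2007), Küçükaydın, Aras and Altınel (2011), and Duong et al. (2022).

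The available guarantees mainly concern revenue. Captured demand is submodular, and the greedy algorithm obtains a fraction $1-1/e$ of its maximum (Benati and Hansen (2002), Dam, Ta and Mai (2022), He, Cheng and Dong (2026)). For general mixtures of logit customers this fraction is optimal (El Housni and Udwani (2023)). If an optimal plan has revenue $R^*$ and cost $C^*$, the methods of Sviridenko, Vondrák and Ward (2017) and Harshaw et al. (2019) ensure essentially $(1-1/e)R^*-C^*$. This is negative once costs exceed about 63% of revenue, and even $(1-\varepsilon)R^*-C^*$ is useless when margins are thin. For general coverage models, no constant fraction of the profit is attainable in polynomial time unless P = NP (Feige et al. (2013)).

This paper shows that proportional preferences escape this obstacle in two different situations.

1. If the $f_v$ grow at most like a fixed power, the *profit* has an approximation scheme on every network, whatever the costs and the margin (theorem 6.1). The running time is quasi-polynomial in the size of the instance and in the ratio of the extreme attractiveness levels.
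2. If facilities can be made arbitrarily small and there are no economies of scale, then for arbitrary $f_v$ and finitely many sites the polynomial-time approximation threshold of the profit is exactly $1/2$, unless P = NP (theorems 7.1 and 7.2).

When levels are continuous, the cost is taken to be piecewise linear. No earlier published guarantee of either kind is known to the author.

The scheme rests on proposition 5.2. It shows that a small relative overestimate of the competition *among the entrant's own facilities* costs a small fraction of the profit, rather than of the revenue. Several other tools are borrowed. Proposition 6.1 is a simple form of the metric Ramsey theorem (Bartal et al. (2005), Mendel and Naor (2007)), and related embeddings were applied to wireless interference by Fanghänel et al. (2009). Proposition 6.2 uses the sensitivity sampling of Langberg and Schulman (2010). Section 7 uses the convex rounding idea of Dughmi, Roughgarden and Yan (2011) and a variant of the partition systems of Feige (1998).

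Section 2 fixes the model. Sections 3 and 4 give short hardness proofs for the other two choice rules. Section 5 studies the profit under proportional preferences, sections 6 and 7 contain the main theorems, and section 8 lists what remains open.

## 2 The model

Let $N(V,E)$ be a connected network with shortest path distance $d$ and demands $w(v)\ge 0$. There are $p\ge1$ existing facilities, at points $x_k$ and with levels $b_k>0$. Attraction is given by (1.1), where each $f_v$ is positive and non-decreasing.

An *option* $j=(y_j,a_j,c_j)$ consists of a location, an attractiveness level and a cost. A *plan* $Y$ is a multiset of at most $r$ options. Its profit $W(Y)$ is the captured demand minus $\sum_{j\in Y}c_j$, and $W^*\ge0$ is the maximum profit. The firm is not forced to open exactly $r$ facilities, since the optimum could then be negative and ratios would be meaningless. Clearly $W^*$ is at least the optimum for exactly $r$ facilities.

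Under *binary* preferences, $v$ is captured when some new facility attracts it strictly more than every existing one. Under *partially binary* preferences, $w(v)$ is divided in proportion to the largest attraction of each firm. For *proportional* preferences, put

$$K_v=\sum_{k=1}^p\frac{b_k}{f_v(d(v,x_k))},\qquad u_{vj}=\frac{a_j}{K_vf_v(d(v,y_j))},\qquad u_v(Y)=\sum_{j\in Y}u_{vj}.$$

The profit is then

$$W(Y)=\sum_{v\in V}w(v)\,\phi(u_v(Y))-\sum_{j\in Y}c_j,\qquad \phi(x)=\frac{x}{1+x}. \tag{2.1}$$

Two versions are considered.

- In the *discrete problem*, the options come from a finite list $J$. They are located at nodes and have positive levels and arbitrary costs. The smallest and largest levels are denoted by $I$ and $S$.
- In the *continuous problem*, the options are $(y,a,F(a))$ with $y\in L$ and $a\in[I,S]$, where $0\le I<S$. Here $L$ is a given set of nodes. When all $f_v$ are concave, $L$ may also be the whole network, as in Suárez-Vega et al. (2004).

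All data are rational and $r$ is written in unary. The input includes the values $f_v(d(v,y))$ for the nodes and existing facilities $y$. The following conditions are used only where they are mentioned.

**Assumption 2.1.** For a fixed $\beta>0$, $f_v(tx)\le t^\beta f_v(x)$ for all $v\in V$, $x\ge0$ and $t\ge1$.

**Assumption 2.2.** $F$ is non-negative, continuous and piecewise linear.

**Assumption 2.3.** $I=0$, $F(0)=0$, and $F(a)/a$ is non-decreasing.

Every positive concave $f_v$ satisfies assumption 2.1 with $\beta=1$. The gravity functions $(x_0+x)^\beta$ and $x_0+x^\beta$, with $x_0>0$, satisfy it with exponent $\beta$. Assumption 2.2 requires no convexity and serves only to solve problems in one variable.

## 3 Binary preferences

For a graph $H$ with $h\ge2$ vertices, let $\alpha(H)$ be its independence number and let $e(U)$ be the number of edges inside a vertex set $U$. Removing one end of each such edge shows that

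$$\max_U\,\{|U|-e(U)\}=\alpha(H). \tag{3.1}$$

For every $\varepsilon>0$, approximating $\alpha(H)$ within a factor $h^{1-\varepsilon}$ is NP-hard (Zuckerman (2007)). The next proof adapts the usual reduction for coverage minus cost.

**Proposition 3.1.** *Under binary preferences it is NP-hard, for every $\varepsilon\in(0,1)$, to obtain a profit of $r^{\varepsilon-1}W^*$. This holds even if $L=N$, $[I,S]=[1,2]$, $F$ is constant and $f_v(x)=1+x$.*

*Proof.* Subdivide each edge of $H$ by a node of demand 1. Attach pendant nodes of demand 1 until each vertex of $H$ has exactly $h$ adjacent demand nodes. All these edges have length 1. An existing facility of level 2 is joined to every demand node by an edge of length $3/2$. Let $F\equiv h-1$ and $r=h$.

New facilities may be given level 2, and they then capture the nodes at distance less than $3/2$. The nodes captured from any point are all adjacent to a single vertex of $H$, so it suffices to locate at a set $U$ of such vertices. The profit is $h|U|-e(U)-(h-1)|U|$, and (3.1) applies. □

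## 4 Partially binary preferences

**Proposition 4.1.** *Under partially binary preferences there is $\varepsilon>0$ for which it is NP-hard to obtain a profit of $(1-\varepsilon)W^*$. This holds even if $L=N$, $[I,S]=[1,2]$, $F$ is constant and all $f_v$ equal the same concave function.*

*Proof.* Take a cubic graph with $h$ vertices, unit lengths and unit demands. Join an existing facility of level 2 to every vertex by an edge of length 2. Let $f_v(x)=1+\min\{x,2\}$, $F\equiv1/4$ and $r=h$.

The profit is convex when one facility moves along an edge (Suárez-Vega et al. (2004), proposition 4.1). Hence facilities may be placed, with level 2, on a set $U$ of vertices of the cubic graph. A vertex at distance $0$, $1$ or at least $2$ from $U\neq\emptyset$ yields $3/4$, $3/5$ or $1/2$, respectively. If $k$ vertices are of the last kind, the profit is $(6h-|U|-k)/10$.

Adding those $k$ vertices to $U$ gives a dominating set. Thus $W^*=(6h-\gamma)/10$, where $\gamma\ge h/4$ is the domination number, and a profit of $(1-\varepsilon)W^*$ gives a dominating set of size at most $(1+24\varepsilon)\gamma$. Domination in cubic graphs is APX-hard (Alimonti and Kann (2000)). □

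## 5 Proportional preferences

From now on $W$ is given by (2.1). Let $g(x,u)=\phi(x+u)-\phi(x)$. This function is non-increasing in $x$, so $W$ is submodular: a facility adds no more to a plan than it adds to any subplan. In particular, $W(Y)\le\sum_{j\in Y}W(\{j\})$.

**Proposition 5.1.** *Let $Y^*$ be optimal. There are numbers $\theta_j\ge0$, $j\in Y^*$, with sum $W^*$, such that every $Y\subseteq Y^*$ satisfies $W(Y)\ge\sum_{j\in Y}\theta_j$. Moreover, $W(Y)\ge W(Y-j)$ for all $j\in Y\subseteq Y^*$.*

*Proof.* Submodularity and optimality give $W(Y)-W(Y-j)\ge W(Y^*)-W(Y^*-j)\ge0$. Number the facilities of $Y^*$ and put $\theta_j=W(\{1,\dots,j\})-W(\{1,\dots,j-1\})\ge 0$. If $Y$ is built in the same order, facility $j$ adds at least $\theta_j$. □

The revenue from a node can be computed by adding the facilities one at a time. The next result bounds the loss when the attraction of the earlier facilities is overestimated. Each node may use its own order.

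**Proposition 5.2.** *Let $W(Y)\ge W(Y-j)$ for all $j\in Y$. For each $v$ choose an order of $Y$, and let $z_{vj}$ be the sum of $u_{vk}$ over the facilities $k$ that precede $j$. If $0\le\tilde z_{vj}\le(1+\varepsilon)z_{vj}$ for all $v$ and $j$, then*

$$\sum_{j\in Y}\Big(\sum_{v\in V} w(v)\,g(\tilde z_{vj},u_{vj})-c_j\Big)\ge(1-\varepsilon)W(Y).$$

*Proof.* Fix $v$, omit it from the notation, and let $z=\sum_ju_j$. It will be shown that

$$\sum_j g(\tilde z_j,u_j)\ge(1-\varepsilon)\phi(z)+\varepsilon\sum_j g(z-u_j,u_j). \tag{5.1}$$

This inequality is linear in $\phi$, and

$$\phi(x)=\int_0^\infty(1-e^{-sx})e^{-s}\,ds. \tag{5.2}$$

It therefore suffices to prove it with $1-e^{-sx}$ in place of $\phi(x)$. In that case $g(x,u_j)=q_je^{-sx}$ with $q_j=1-e^{-su_j}$, and

$$\sum_jq_je^{-s\tilde z_j}\ge\sum_jq_je^{-sz_j}(1-\varepsilon sz_j)=1-e^{-sz}-\varepsilon\sum_jq_j\,sz_je^{-sz_j}.$$

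Consider independent events with probabilities $q_j$. The probability that exactly one of the events preceding $j$ occurs is

$$e^{-sz_j}\sum_{k\text{ before }j}(e^{su_k}-1)\ge sz_je^{-sz_j}.$$

Hence $q_jsz_je^{-sz_j}$ is at most the probability that $j$ is the second event to occur. The sum of these terms is at most the probability that two or more events occur, namely $1-e^{-sz}-\sum_jq_je^{-s(z-u_j)}$. This proves (5.1).

Now multiply (5.1) by $w(v)$, sum over $v$ and subtract the costs. The right-hand side becomes

$$(1-\varepsilon)W(Y)+\varepsilon\sum_{j\in Y}\big(W(Y)-W(Y-j)\big),$$

and the last sum is non-negative. □

The continuous problem can be discretized with a loss relative to the profit.

**Proposition 5.3.** *Consider the continuous problem under assumption 2.2, and let $0<\varepsilon<1$. In time polynomial in the input length and $1/\varepsilon$, one can compute*

*(i) a number $\omega>0$ such that $W^*=0$ or $W^*\ge\omega$;*

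*(ii) a list $J$ of feasible options at nodes that admits a plan with profit at least $(1-2\varepsilon)W^*$.*

*If $I>0$, then $|J|=O\big(|V|(1+r\varepsilon^{-1}\log(S/I))\big)$.*

*Proof.* If $L=N$, nodes suffice, by the argument of Peeters and Plastria (1998). Indeed, for $z,b\ge0$ the function $\phi(z+b/f)=1-f/((1+z)f+b)$ is convex and non-increasing in $f$, and $f_v(d(v,y))$ is concave along an edge. So the profit is convex when one facility moves along an edge.

If $W^*>0$, the best profit of a single facility is positive and at most $W^*$. It is the value of a rational function of $a$ at a critical point or at an end of a linear piece of $F$. It is therefore an algebraic number of polynomial degree and bit size, and Cauchy's root bound gives (i).

Let $\tau=\varepsilon\omega/r$ and $\lambda=1+\varepsilon/(3r)$. If $I>0$, put $a_0=I$. Otherwise choose $a_0\in(0,S)$, of polynomial bit size, such that a single facility of level at most $a_0$ has revenue at most $\tau$.

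Divide $[a_0,S]$ into intervals whose ends have ratio at most $\lambda$. For each admissible node and each interval, include in $J$ an option whose profit as a single facility is within $\tau$ of the maximum on that interval. This profit is concave on each linear piece of $F$, so bisection finds such an option.

For every plan, $W(Y)=\sum_{j\in Y}W(\{j\})-C(Y)$, where $C(Y)=\sum_vw(v)\chi\big((u_{vj})_{j\in Y}\big)$ and, with $z=\sum_ju_j$,

$$\chi(u)=\sum_j\phi(u_j)-\phi(z)=\sum_j\frac{u_j(z-u_j)}{(1+u_j)(1+z)}.$$

The first expression shows that $\chi$ is non-decreasing in each $u_j$. The second shows that $\chi(\lambda u)\le\lambda^2\chi(u)$.

Suppose that $W^*>0$, since otherwise the empty plan is optimal. An optimal plan $Y^*$ at nodes has $C(Y^*)\le rW^*$. Delete its facilities of level below $a_0$, and replace each of the others by the listed option for its node and interval. Each term $W(\{j\})$ falls by at most $\tau$, and $C$ grows by a factor of at most $\lambda^2\le1+\varepsilon/r$. The total loss is at most $r\tau+\varepsilon W^*\le2\varepsilon W^*$. □

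The proportional rule alone does not make the profit approximable. The following result shows that neither assumption 2.1 nor the dependence on $S/I$ can be dropped from the next section, unless NP has quasi-polynomial algorithms.

**Proposition 5.4.** *In the discrete problem it is NP-hard, for every $\varepsilon\in(0,1)$, to obtain a profit of $r^{\varepsilon-1}W^*$ in each of the following cases:*

*(i) all levels equal 1 and $f_v(x)=2^x$;*

*(ii) the network is a star and all $f_v$ are concave, with no bound on $S/I$.*

*Proof.* Let $H$ have vertices $1,\dots,h$, and let $r=h$. By adding a vertex adjacent to all others, $H$ may be assumed connected. Create a node of demand 6 for each edge $e$, and an option of cost $2\deg(i)-1$ for each vertex $i$.

Suppose first that $u_{ei}=1/2$ for $i\in e$ and $u_{ei}=0$ otherwise. An edge then yields 2 with one facility at its ends and 3 with two. A repeated option adds at most $\deg(i)$ to the revenue, so it is useless. A set $U$ of options has profit $|U|-e(U)$.

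To approximate these values, let $R=4^\ell$ be the least power of 4 with $R\ge12h^4$.

- For (i), replace each edge $e$ by two edges of length $\ell$ meeting at its demand node, and locate option $i$ at vertex $i$.
- For (ii), put the demand nodes at distance 1 from the centre. Locate option $i$ at distance $R^{2i}-1$ from the centre, give it level $R^i$, and let $f_e(x)=\min_{k\in e}(R^k+R^{-k}x)$.

In both cases, place an existing facility with the same location and level as each option. The two ends of $e$ attract it equally, and any other vertex attracts it at most $2/R$ times as much. Each $u_{ei}$ is thus within $h/R$ of the value supposed above, and every profit changes by at most $3h^4/R\le1/4$. The result follows from (3.1). □

## 6 Resolution of the problem with polynomial decay

Consider the discrete problem under assumption 2.1. Let $0<\varepsilon<1$ and

$$n=\big\lceil\max\{3,\ |V|,\ r|J|,\ S/I\}\big\rceil.$$

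Let $L$ be the set of locations in $J$, with locations at distance zero identified. The procedure has three parts. Most locations are arranged on a line. The attraction leaving any interval of that line is described by a small sample. A recursion then searches over the samples.

### 6.1 Ordering the locations

**Proposition 6.1.** *In time polynomial in the input length and $1/\varepsilon$, one can find $t=\lceil\varepsilon^{-1}\log_2n\rceil$ non-empty, linearly ordered subsets $L_1,\dots,L_t$ of $L$ with the following properties, where $M=O(\varepsilon^{-1}\log^2n)$.*

*(i) Each location belongs to at least $(1-4\varepsilon)t$ of the subsets.*

*(ii) If $y'$ lies weakly between $y$ and $y''$ in some $L_i$, then $d(y,y')\le2M\,d(y,y'')$.*

*Proof.* Let $\delta=\varepsilon/\log_2n$, and let $M$ be the least integer with $(1+\delta)^{M-1}>n^4$. Suppose that the locations carry weights $\mu(y)\ge1$ with $\mu(L)\le n^4$. One ordered subset is built recursively, starting from $X=L$.

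A singleton is kept. Otherwise let $\Delta$ be the diameter of $X$. The open balls of radius $\Delta/2$ around two points at distance $\Delta$ are disjoint. One of them, with centre $x$, therefore contains at most half of the points of $X$. Put

$$X_k=\{y\in X: d(x,y)<k\Delta/(2M)\},\qquad k=1,\dots,M.$$

Since $\mu(X_1)\ge1$, some $k<M$ satisfies $\mu(X_{k+1})\le(1+\delta)\mu(X_k)$. Discard $X_{k+1}\setminus X_k$, treat $X_k$ and $X\setminus X_{k+1}$ recursively, and concatenate the two results.

Two kept points separated at this step are at distance at least $\Delta/(2M)$, and all points between them belong to $X$. This gives (ii). A location lies in the inner part $X_k$ at most $\log_2n$ times, so the total weight discarded is at most $\delta\mu(L)\log_2n=\varepsilon\mu(L)$.

Start with unit weights and perform this construction $t$ times, doubling the weights of the discarded locations after each round. The total weight never exceeds $n(1+\varepsilon)^t\le ne^{1+\log_2n}\le n^4$. Hence a location is discarded at most $4\log_2n\le4\varepsilon t$ times. □

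Fix one of the sets $L_i$. Replace each option located in it by $r$ copies, called *items*, so that plans become sets of items. Number the items $1,\dots,m$ following the order of their locations. Then $m\le n$. For each node $v$, let $\pi(v)$ be an item nearest to $v$.

If $k$ lies weakly between $\pi(v)$ and $j$, then

$$d(v,y_k)\le d(v,y_{\pi(v)})+2M\,d(y_{\pi(v)},y_j)\le(1+4M)\,d(v,y_j).$$

By assumption 2.1, with $T=(1+4M)^\beta$,

$$\frac{u_{vj}}{a_j}\le T\,\frac{u_{vk}}{a_k}. \tag{6.1}$$

Thus, up to the factor $T$, every customer has single-peaked preferences over the locations, as on Hotelling's line.

### 6.2 Describing the attraction of an interval

For $0<\eta\le1$, put $\Lambda=27\eta^{-2}\ln(6n)$ and $\nu=\lceil2+8\Lambda T(1+2\ln n)\rceil$. Let $\mathcal Q$ be the set of vectors $q\in\Re^V$ of the form

$$q_v=\frac1{1-\eta/3}\sum_{j\in D}\lambda_ju_{vj},$$

where $D$ is a set of at most $\nu$ items and $\lambda_j\in\{1,\dots,r\}$. Then $0\in\mathcal Q$ and $|\mathcal Q|\le n^{3\nu}$.

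**Proposition 6.2.** *Let $B$ be an interval of items and let $Y\subseteq B$ with $|Y|\le r$. There exists $q\in\mathcal Q$ such that*

$$u_v(Y)\le q_v\le(1+\eta)u_v(Y)\quad\text{whenever }\pi(v)\notin B.$$

*Proof.* Assume $Y\ne\emptyset$. For $j\in Y$ define

$$\sigma_j=\frac{Ta_j}{\sum_{k\in Y,\,k\le j}a_k}+\frac{Ta_j}{\sum_{k\in Y,\,k\ge j}a_k}.$$

If $\pi(v)\notin B$, then (6.1) gives $u_{vj}\le\sigma_ju_v(Y)$. The first term covers the nodes with $\pi(v)$ to the left of $B$, and the second covers those to the right. Since $a/(A+a)\le\ln((A+a)/A)$,

$$\sum_{j\in Y}\sigma_j\le2T\big(1+\ln(rS/I)\big)\le2T(1+2\ln n).$$

Let $\lambda_j=\min\{r,\max\{1,\lfloor1/(\Lambda\sigma_j)\rfloor\}\}$, and put each $j\in Y$ into $D$ independently with probability $1/\lambda_j$. As $1/\lambda_j\le1/r+2\Lambda\sigma_j$, the expected size of $D$ is at most $\nu/2$. So $|D|\le\nu$ with probability at least $1/2$.

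For $\pi(v)\notin B$, the sum $\sum_{j\in D}\lambda_ju_{vj}$ has mean $u_v(Y)$. Its terms with $\lambda_j=1$ are constant, and the others are at most $u_v(Y)/\Lambda$. By the Chernoff bound, it deviates from its mean by more than $\eta u_v(Y)/3$ with probability at most $2e^{-\eta^2\Lambda/27}=1/(3n)$.

Hence some $D$ with $|D|\le\nu$ has no such deviation at any of these nodes. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the corresponding $q$ is as required. □

### 6.3 The algorithm

Halve $\{1,\dots,m\}$ repeatedly to obtain a binary tree of intervals. Let $\ell(B)$ be the height of $B$, with leaves at height 0. All heights are at most $\bar\ell=\lceil\log_2n\rceil$. Put $\eta=\varepsilon/(2\bar\ell)$.

**Definition 6.1.** A *certificate* for a set $Y$ of items assigns to each interval $B$ of the tree a vector $q^B\in(1+\eta)^{\ell(B)}\mathcal Q$ such that, for all $v$ with $\pi(v)\notin B$:

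(a) $q^B_v\ge u_{vj}$ if $B=\{j\}$ and $j\in Y$;

(b) $q^B_v\ge q^{B'}_v+q^{B''}_v$ if $B$ has children $B'$ and $B''$.

By induction on the height,

$$q_v^B\ge u_v(Y\cap B)\quad\text{whenever }\pi(v)\notin B. \tag{6.2}$$

Each node $v$ ranks every pair of sibling intervals. If one of them contains $\pi(v)$, that one is *second*. Otherwise the right one is second. The other sibling is *first*, and it never contains $\pi(v)$.

These rankings define an order of all the items for $v$. The items preceding $j$ form the disjoint union of the first intervals whose sibling contains $j$. Let $\tilde z_{vj}$ be the sum of $q^B_v$ over those intervals $B$. The *value* of the certificate is

$$\widetilde W=\sum_{j\in Y}\Big(\sum_{v\in V}w(v)\,g(\tilde z_{vj},u_{vj})-c_j\Big). \tag{6.3}$$

**Proposition 6.3.** *Every certificate for $Y$ has value at most $W(Y)$. If $|Y|\le r$ and $W(Y)\ge W(Y-j)$ for all $j\in Y$, some certificate has value at least $(1-\varepsilon)W(Y)$.*

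*Proof.* Let $z_{vj}$ be the sum of $u_{vk}$ over the items $k\in Y$ that precede $j$ for $v$. With $z_{vj}$ in place of $\tilde z_{vj}$, the sum (6.3) telescopes to $W(Y)$. By (6.2), $\tilde z_{vj}\ge z_{vj}$, which proves the first statement.

For the second, let $q^B$ be $(1+\eta)^{\ell(B)}$ times the vector given by proposition 6.2 for $Y\cap B$. When $\pi(v)\notin B$,

$$(1+\eta)^{\ell(B)}u_v(Y\cap B)\le q_v^B\le(1+\eta)^{\ell(B)+1}u_v(Y\cap B).$$

These inequalities imply (a) and (b), because a child is lower than its parent. They also give $\tilde z_{vj}\le(1+\eta)^{\bar\ell}z_{vj}\le(1+\varepsilon)z_{vj}$. Proposition 5.2 completes the proof. □

The term of item $j$ in (6.3) depends only on the vectors of the siblings of the intervals containing $j$. Once the vectors of two children are fixed, their subtrees therefore interact only through the number of facilities. This leads to the following recursion. In it, $q$ is the vector assigned to $B$, at most $k$ items of $B$ may be chosen, and $z_v$ is the part of $\tilde z_{vj}$, common to all $j\in B$, that comes from outside $B$.

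**Search$(B,q,z,k)$**

*Step 0.* If $B=\{j\}$, compute $\sum_vw(v)g(z_v,u_{vj})-c_j$. If this number is positive, $k\ge1$, and $q$ satisfies (a) with $j$ chosen, return $\{j\}$ with this value. Otherwise return $\emptyset$ with value 0.

*Step 1.* If $B$ has left child $B'$ and right child $B''$, consider all non-negative integers with $k'+k''=k$, and all $q'\in(1+\eta)^{\ell(B')}\mathcal Q$ and $q''\in(1+\eta)^{\ell(B'')}\mathcal Q$ that satisfy (b). For each choice:

(i) Set $(z'_v,z''_v)=(z_v+q''_v,\ z_v)$ if $\pi(v)\in B'$, and $(z'_v,z''_v)=(z_v,\ z_v+q'_v)$ otherwise.

(ii) Call Search$(B',q',z',k')$ and Search$(B'',q'',z'',k'')$.

*Step 2.* Return the union of the two sets, and the sum of their values, for a choice that maximizes this sum.

Conditions (a) and (b) are void at the root. By induction, Search$(\{1,\dots,m\},0,0,r)$ maximizes (6.3) over all sets of at most $r$ items and all their certificates.

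**Theorem 6.1.** *Under proportional preferences and assumption 2.1, on any network and for any costs, a plan for the discrete problem with profit at least $(1-\varepsilon)W^*$ can be found deterministically in time*

$$\exp\!\big(O(\varepsilon^{-\beta-2}\log^{2\beta+6}n)\big)$$

*times a polynomial in the input length. The same holds for the continuous problem with $I>0$ under assumptions 2.1 and 2.2, with $n=\max\{3,|V|,r,S/I,1/\varepsilon\}$.*

*Proof.* Run Search for each of $L_1,\dots,L_t$ and keep the most profitable plan.

Let $Y^*$ be optimal and let $Y_i$ be its part located in $L_i$. By propositions 5.1 and 6.1(i), the average of the $W(Y_i)$ is at least $(1-4\varepsilon)W^*$. By proposition 5.1, each $Y_i$ satisfies the hypothesis of proposition 6.3. The plan returned for $L_i$ therefore has a certificate of value at least $(1-\varepsilon)W(Y_i)$, and its profit is at least that value. So the best plan has profit at least $(1-5\varepsilon)W^*$, and it remains to replace $\varepsilon$ by $\varepsilon/5$.

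Each call makes at most $2(r+1)n^{6\nu}$ further calls, and the depth is at most $\bar\ell$. The number of calls is thus $\exp(O(\nu\log^2n))$, where

$$\nu=O(T\eta^{-2}\log^2n)=O(\varepsilon^{-\beta-2}\log^{2\beta+4}n).$$

All operations are on rationals of polynomial size. The continuous case follows from proposition 5.3. □

In particular, for concave $f_v$, locations anywhere on the network and continuous levels, the exponential factor is $\exp(O(\varepsilon^{-3}\log^8n))$.

## 7 Resolution of the problem without economies of scale

In this section the $f_v$ are arbitrary, so exponential decay is included. In proposition 5.4 the facilities cannot be reduced in size. When they can be reduced at no increase in average cost, a constant fraction of the profit becomes attainable.

**Theorem 7.1.** *For the continuous problem with proportional preferences, under assumptions 2.2 and 2.3, a plan with profit at least $W^*/2$ can be found deterministically in polynomial time.*

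*Proof.* The output is compared with the empty plan, so it may be assumed that $W^*>0$. Apply proposition 5.3 with $\varepsilon=1/(12r)$, and let $Y$ be a best plan from the list $J$. Put $t=r/(2r-1)$. The *reduced option* $(y_j,ta_j,F(ta_j))$ is feasible, and $F(ta_j)\le tF(a_j)$.

For $x\in\Re^J$ with $x\ge0$ and $\sum_jx_j\le1$, make $r$ independent draws. Each draw gives reduced option $j$ with probability $x_j$, and nothing with the remaining probability. By (5.2), the expected profit is

$$\Psi(x)=\sum_vw(v)\int_0^\infty\Big[1-\Big(1-\sum_jx_j(1-e^{-stu_{vj}})\Big)^r\Big]e^{-s}ds-r\sum_jx_jF(ta_j).$$

This function is concave in $x$.

Let $x^Y_j$ be the multiplicity of $j$ in $Y$ divided by $r$. Then $\sum_jx^Y_j(1-e^{-stu_{vj}})\ge q/r$, where $q=1-e^{-stu_v(Y)}$. For $0\le q<1$,

$$1-(1-q/r)^r\ge t\big(1-(1-q)^{1/t}\big). \tag{7.1}$$

Indeed, both sides vanish at $q=0$. Their derivatives are $(1-q/r)^{r-1}$ and $(1-q)^{(r-1)/r}$, and $(1-q/r)^r\ge1-q$.

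The right-hand side of (7.1) equals $t(1-e^{-su_v(Y)})$. At $x^Y$ the expected revenue is therefore at least $t$ times that of $Y$, and the expected cost is at most $t$ times that of $Y$. Hence $\max\Psi\ge tW(Y)$.

The integrals can be evaluated with error $2^{-b}$ in time polynomial in $b$ and the input length. To do so, discard the two tails and split the remaining range into $O(b)$ intervals $[s_0,2s_0]$. The integrand is analytic and bounded by 2 on the half-plane $\operatorname{Re}s\ge0$. Its Taylor series at $3s_0/2$ thus converges on $[s_0,2s_0]$ at geometric rate $1/3$.

The ellipsoid method (Grötschel, Lovász and Schrijver (1988)) then maximizes $\Psi$ within $\varepsilon\omega/2$ in polynomial time. Fix the $r$ draws one at a time by conditional expectations, which are integrals of the same kind, with total error at most $\varepsilon\omega/2$. The resulting profit is at least

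$$t(1-2\varepsilon)W^*-\varepsilon\omega\ge(t-3\varepsilon)W^*\ge W^*/2,$$

since $t-1/2=1/(4r-2)>3\varepsilon$. □

The matching lower bound uses the label cover problem. An instance consists of a biregular bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Gamma$, and a map $P_{ik}:\Sigma\to\Gamma$ for each edge $(i,k)\in U\times U'$. Labels $\sigma(i)\in\Sigma$ and $\gamma(k)\in\Gamma$ satisfy that edge if $P_{ik}(\sigma(i))=\gamma(k)$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can (Raz (1998); for the regular form see Feige (1998)).

**Theorem 7.2.** *In the setting of theorem 7.1 it is NP-hard, for every $\varepsilon\in(0,1/2]$, to obtain a profit of $(1/2+\varepsilon)W^*$. This holds even if $L$ is a set of nodes, $p=1$, $F$ is linear and $f_v(x)=2^x$.*

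*Proof.* Take a label cover instance with $\delta<1$, and let $r=|U|$. Write $U_k$ for the set of neighbours of $k\in U'$. Let $K=2^\kappa$ be the least power of 2 with $K\ge2r^3/\delta$.

The sites are $L=U\times\Sigma$. The demand nodes are the pairs $(k,\psi)$ with $k\in U'$ and $\psi:\Gamma\to U_k$. There are polynomially many, and they share a total demand $K^2$ equally.

Join $(i,\sigma)$ to $(k,\psi)$ by an edge of length $3\kappa$ if $i\in U_k$ and $\psi(P_{ik}(\sigma))=i$. Join an existing facility of level 1 to every demand node by an edge of length $2\kappa$. Let $[I,S]=[0,1]$ and $F(a)=(K-2)a/r$.

For a plan, let $a_{i\sigma}$ be the total level at site $(i,\sigma)$. At most $r$ of these numbers are non-zero. Let $Z\le r$ be the total level adjacent to a uniformly random demand node. Each site is adjacent to a fraction $1/r$ of the demand nodes, so

$$\mu:=\mathbb EZ=\frac1r\sum_{i,\sigma}a_{i\sigma}.$$

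Put $\rho=(\mathbb EZ^2)^{1/2}$. A facility of level $a$ has $u_{vj}=a/K$ at adjacent demand nodes. The other demand nodes are at distance at least $7\kappa$, and there $u_{vj}\le a/K^5$. Since $|\phi(x)-x+x^2|\le x^3$,

$$|W-(2\mu-\rho^2)|\le r^3/K+r/K^3\le\delta. \tag{7.2}$$

*(i) All edges can be satisfied.* Open a facility of level 1 at each site $(i,\sigma(i))$. The node $(k,\psi)$ is adjacent to exactly one of them, that with $i=\psi(\gamma(k))$. Thus $Z\equiv1$ and $W^*\ge1-\delta$.

*(ii) At most a fraction $\delta$ of the edges can be satisfied.* For any plan, define

$$x_k(i,\gamma)=\sum_{\sigma:\,P_{ik}(\sigma)=\gamma}a_{i\sigma},$$

and let $\bar x_k(\gamma)$ be its average over $i\in U_k$. Choose $\gamma(k)$ to maximize $\bar x_k$. Put $\xi_k=\bar x_k(\gamma(k))$ and $\mu_k=\sum_\gamma\bar x_k(\gamma)$. The average of the $\mu_k$ is $\mu$. Let $\xi\le\mu$ be the average of the $\xi_k$.

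Given $k$, the variable $Z=\sum_\gamma x_k(\psi(\gamma),\gamma)$ is a sum of independent terms. Therefore

$$\mathbb E[Z^2\mid k]=\sum_\gamma\mathbb E_{i\in U_k}\,x_k(i,\gamma)^2+\Big(\mu_k^2-\sum_\gamma\bar x_k(\gamma)^2\Big). \tag{7.3}$$

The first term is at least $\mathbb E_{i\in U_k}\sum_\sigma a_{i\sigma}^2$. The second is at least $\mu_k(\mu_k-\xi_k)\ge(\mu_k-\xi_k)^2$. Average over $k$, and apply the Cauchy–Schwarz inequality to the at most $r$ non-zero levels. This gives

$$\rho^2\ge\frac1r\sum_{i,\sigma}a_{i\sigma}^2+(\mu-\xi)^2\ge\mu^2+(\mu-\xi)^2\ge2(\mu-\xi)^2. \tag{7.4}$$

Let $\theta$ be the fraction of edges $(i,k)$ with $x_k(i,\gamma(k))>0$. At most a fraction $\sqrt\delta$ of the vertices of $U$ have more than $1/\sqrt\delta$ open sites. Label each vertex of $U$ by one of its open sites chosen at random, or arbitrarily if it has none. Together with the labels $\gamma(k)$, this satisfies an expected fraction of at least $\sqrt\delta\,(\theta-\sqrt\delta)$ of the edges. Hence $\theta\le2\sqrt\delta$.

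By the Cauchy–Schwarz inequality and (7.3),

$$\xi^2\le\theta\;\mathbb E_{(i,k)}\,x_k(i,\gamma(k))^2\le\theta\rho^2.$$

With (7.4) this yields $\mu\le(2^{-1/2}+\sqrt\theta)\rho$, and so $2\mu-\rho^2\le(2^{-1/2}+\sqrt\theta)^2$. By (7.2), $W^*\le1/2+O(\delta^{1/4})$.

For small $\delta$, a profit of $(1/2+\varepsilon)W^*$ distinguishes (i) from (ii). □

## 8 Conclusions

The choice rule determines how well the entrant's profit can be approximated. Take concave distance functions, a piecewise linear cost and a fixed range of positive levels. Unless P = NP, binary preferences allow no constant ratio in polynomial time, and partially binary preferences allow no polynomial approximation scheme. Proportional preferences allow every ratio below 1 in quasi-polynomial time, on all networks and at all profit margins. For arbitrary distance functions and finitely many sites, the threshold is exactly $1/2$ when there is neither a minimum size nor any economy of scale.

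Assumption 2.2 enters only through the single-facility problems of proposition 5.3. These can also be solved for the cost $F(a)=a+2\sqrt[3]{a}$ used by Suárez-Vega et al. (2004), since the substitution $a=s^3$ makes the objective a rational function of one variable. Theorem 6.1 therefore covers that cost as well.

The scheme of section 6 is a complexity result and is not proposed for practical computation. It remains open whether its running time can be made polynomial when $S/I$ is bounded. It is also open whether the greedy and interchange heuristics guarantee a constant fraction of the profit under assumption 2.1 in that case, and whether similar results hold for the Pareto-Huff rule of Peeters and Plastria (1998).
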